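# Learning from Ties: Sparse Competition Estimates Experts Faster than Any Router

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competition routes a token to the experts whose outputs respond most strongly. It was proposed as a more sample-efficient alternative to a learned router, but its existing guarantees concern scalar experts and are no faster than $n^{-1/2}$. We analyze the mechanism in its implemented form, with vector outputs and Top-$K$ selection. For almost every ground truth in which each expert sometimes wins and sometimes loses, maximum likelihood recovers every expert at the minimax optimal rate $1/n$. With any router, even a known one, the minimax rate is no faster than $n^{-1/2}$. Under a mild further condition, over-specifying the number of experts costs at most a logarithm. From a warm start, an explicit first-order rule reaches accuracy $\epsilon$ with $O(\log(1/\epsilon)\log\log(1/\epsilon))$ noisy responses, whereas routed models require $\Omega(\epsilon^{-2})$. The results allow analytic experts of any depth and need no identifiability assumption. They do depend on the activation in the score: softplus, sigmoid, SiLU and GELU give the fast rate, while ReLU, the exponential and the output norm cannot.

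## 1 Introduction

A sparse mixture of experts (SMoE) increases the capacity of a network while evaluating only a few experts per token [1]. These experts are usually chosen by a router with its own parameters. CompeteSMoE [2, 3] lets the experts make the choice. Each expert is scored by the mean softplus of its output vector, and the $K$ highest scores win.

The motivating claim is that experts are learned from less data when they take part in routing. Nguyen et al. [2] support it in a dense model with scalar outputs. Up to logarithms, they obtain the rate $n^{-1/2}$ for exactly specified experts and $n^{-1/4}$ for over-specified ones. Routed models also attain $n^{-1/2}$ [4, 5]. It has therefore remained open whether competition can achieve something that no router can.

We show that it can. The output of the layer jumps on the surfaces where two experts tie for the last winning place, and jumps can be located with accuracy $1/n$. With a router, the position of these surfaces says nothing about the experts. Under competition it depends only on the experts. The difficulty is that a tie is one scalar equation on a set of measure zero, while an expert is a vector-valued function on the whole input space. We prove that the ties nevertheless detect every first-order change of either expert, whatever its architecture.

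Our contributions are threefold. First, we establish the rate $1/n$ for expert estimation, its optimality, and the rate $\log(n)/n$ under over-specification. Second, we give a training rule that attains $1/n$ while reading a nearly logarithmic number of responses. Lastly, we show that routers and several natural scores need exponentially more responses.

## 2 Sparse Competition

### 2.1 Background

An expert is a function with an affine output layer,

$$g(x,W)=A\varphi(x,w)+b\in\mathbb R^D,\qquad x\in\mathbb R^d,\quad W=(A,b,w)\in\mathbb R^p .$$

We assume that $D\ge2$, that $\varphi$ is real analytic in $(x,w)$ on the whole space, and that $\partial_x\varphi$ has rank at least two at some point. This covers linear experts, feed-forward networks of any depth with analytic activations, and SwiGLU blocks, provided their input and hidden widths are at least two. The parametrization may be redundant.

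### 2.2 Routing via Competition

Following [2], the score of an expert is

$$s(x,W)=\frac1D\sum_{k=1}^D\kappa\big(g^{(k)}(x,W)\big),$$

where $\kappa$ is an activation and $g^{(k)}$ is the $k$-th output coordinate. For a list $\theta=(W_i)$, write $g_i=g(\cdot,W_i)$ and $s_i=s(\cdot,W_i)$. Let $S(x)$ index the $K$ highest scores, with ties broken by index. The weights and the layer output are

$$\pi_i(x)=\frac{\rho(s_i(x))}{\sum_{j\in S(x)}\rho(s_j(x))},\qquad \mu_\theta(x)=\sum_{i\in S(x)}\pi_i(x)g_i(x).$$

Here $\rho$ is positive and $C^1$ on an open interval containing all scores. The algorithm of [2] uses $\rho(s)=s$, and its theory uses $\rho(s)=e^s$.

### 2.3 The Window Rule

At an input $x$, let "in" and "out" denote the experts currently ranked $K$ and $K+1$. Fix $\epsilon_0,\eta,L,M>0$, $\gamma\in(0,1)$ and a number of stages $J$. Put $\epsilon_k=\epsilon_0\gamma^k$. For $k=0,\dots,J-1$:

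1. Draw $m_k=\lceil M(1+\log(J-k))/\epsilon_k\rceil$ fresh inputs.
2. Keep those with $s_{\rm in}-s_{\rm out}\le L\epsilon_k$, and read their responses $Y$.
3. Update
$$\theta\leftarrow\theta+\frac{\eta}{m_k}\sum_{\text{kept }X}\big\langle Y-\mu_\theta(X),\,g_{\rm out}(X)-g_{\rm in}(X)\big\rangle\,\nabla_\theta(s_{\rm out}-s_{\rm in})(X).$$

In a close contest, the rule promotes the runner-up when the residual points towards its output.

## 3 Statistical Guarantee of Sparse Competition

**Problem setting.** Let $\mathcal X\subset\mathbb R^d$ and $\Omega\subset\mathbb R^p$ be compact boxes with nonempty interior, and let $\Theta=\Omega\times[\nu_-,\nu_+]$ with $\nu_->0$. The input $X$ has a density on $\mathcal X$ that is bounded above and away from zero. A list $G=((W_i,\nu_i))_i$ defines

$$p_G(y|x)=\sum_{i\in S(x)}\pi_i(x)\,f(y\,|\,g_i(x),\nu_i),\tag{1}$$

where $f(\cdot|\mu,\nu)$ is the density of $\mathcal N(\mu,\nu I_D)$. We observe $n$ independent pairs from a ground truth $G_*$ with $N^*>K$ experts. A statement holds for *generic* $G_*$ if it holds outside a Lebesgue null set of values of $\theta^*=(W_1^*,\dots,W_{N^*}^*)$. We use two conditions.

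- **(A1)** Each true expert is selected with probability strictly between $0$ and $1$.
- **(A2)** $K\ge2$, and each true expert is among the best $K-1$ with positive probability.

Condition (A2) is needed only under over-specification. For $K\ge2$, both conditions hold if every expert ranks strictly first somewhere and strictly last somewhere.

**Activations.** Our only further assumption concerns $\kappa$.

**Definition 3.1.** A real analytic $\kappa:\mathbb R\to\mathbb R$ is *rigid* if it satisfies the following.

- **(R1)** $\kappa'$ has at most one zero, counted with multiplicity.
- **(R2)** For each $\ell$ in some nonempty open interval $I$, the curve $\kappa(u)+\kappa(v)=\ell$ has a point $(u_0,v_0)$ with $\kappa'(v_0)\ne0$ and the following property. If polynomials $p_0,p_1,p_2$ in $(u,v)$ satisfy $p_0+p_1\kappa'(u)+p_2\kappa'(v)=0$ on the curve near $(u_0,v_0)$, then all three are zero.

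**Proposition 3.2.** *Softplus, sigmoid, SiLU and GELU are rigid.*

**Maximum likelihood estimation.** Fix $N\ge N^*$, and let $\mathcal G_N$ consist of all lists of between $K$ and $N$ elements of $\Theta$. The likelihood is discontinuous, so we let $\widehat G_n\in\mathcal G_N$ be any estimator whose total log-likelihood is within $1$ of the supremum. Write $h^2(G,G')=\mathbb E_X\int(\sqrt{p_G}-\sqrt{p_{G'}})^2dy$.

**Proposition 3.3.** *If $\kappa$ is analytic, then $\sup_{G'\in\mathcal G_N}\mathbb E_{G'}h^2(\widehat G_n,G')\lesssim\log(n)/n$.*

**Expert loss.** For $G'$ with $N^*$ experts, define

$$\mathcal L(G,G')=\sum_{j=1}^{N^*}\min_i\Big[\|g_i-g_j'\|_\infty+|\nu_i-\nu_j'|^2\Big].$$

The supremum norm is over all of $\mathcal X$, including inputs on which the expert is never selected. Our main result bounds the first power of the expert error by the *square* of the Hellinger distance.

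**Theorem 3.4.** *Let $\kappa$ be rigid. Let $G_*$ be generic and satisfy (A1), and also (A2) if $N>N^*$. Then $G_*$ has a neighborhood $\mathcal U\subset\Theta^{N^*}$ such that*

$$h^2(G,G')\gtrsim\mathcal L(G,G')\qquad\text{for all }G\in\mathcal G_N,\ G'\in\mathcal U.\tag{2}$$

*Moreover,*

$$\sup_{G'\in\mathcal U}\mathbb E_{G'}\mathcal L(\widehat G_n,G')\lesssim\begin{cases}1/n,&N=N^*,\\ \log(n)/n,&N>N^*.\end{cases}\tag{3}$$

*For $N=N^*$, every estimator with values in $\mathcal G_N$ has worst-case risk $\gtrsim1/n$ on $\mathcal U$.*

*(i) Expert estimation rates.* Accuracy $\epsilon$ requires $O(\epsilon^{-1})$ samples, or $O(\epsilon^{-1}\log(1/\epsilon))$ under over-specification. The bounds for the dense scalar model in [2] are of order $\epsilon^{-2}$ and $\epsilon^{-4}$. By Lemma B.3, the network weights converge at the same rates as the experts, up to the choice among weights that define the same function.

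*(ii) Over-specification.* Slow rates in mixtures arise when several fitted experts approach one true expert. Under (A2), two such copies would occupy two winning places and displace another true expert. Competition thus excludes duplicates without a penalty.

**Training from ties.** The next result uses only the conditional mean. It covers both (1) and the deterministic layer $\mu_{\theta^*}$ observed with additive noise.

**Theorem 3.5.** *Let $\kappa$ be rigid, and let $\theta^*$ be generic and satisfy (A1). Suppose that, given $X$, the noise $Y-\mu_{\theta^*}(X)$ is centered and sub-Gaussian with a fixed constant. Then there are $\epsilon_0,\eta,L,c,C>0$ and $\gamma\in(0,1)$ with the following property. Start the window rule with $N^*$ experts within distance $\epsilon_0$ of $\theta^*$, and take any $J\ge1$ and $M\ge C$. It draws at most $CM/\epsilon_J$ inputs. With probability at least $1-Ce^{-cM}$, it reads at most $CMJ\log(J+1)$ responses and returns experts with*

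$$\max_j\|g_j-g_j^*\|_\infty\le C\epsilon_J .$$

**Routers and other scores.** We now change how $S$ and $\pi$ in (1) are computed.

**Theorem 3.6.** *Suppose that one of the following holds.*

*(a) $S$ and $\pi$ do not depend on the output biases of the experts. This includes every router, dense or sparse, known or unknown.*

*(b) The score is a locally Lipschitz, positively homogeneous function of the output, such as its mean ReLU or its norm.*

*(c) $\kappa=\exp$, or $D=1$ and $\kappa$ is strictly increasing and $C^1$.*

*Let the true experts be distinct and nonzero, with parameters in the interior of $\Omega$, and let $\mathcal U$ be a neighborhood of $G_*$. There is $c>0$ such that every estimator $\widetilde G\in\mathcal G_{N^*}$ based on $n$ responses, at inputs that may be chosen adaptively, satisfies*

$$\sup_{G'\in\mathcal U}\mathbb P_{G'}\big(\mathcal L(\widetilde G,G')\ge cn^{-1/2}\big)\ge1/4 .$$

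*This remains true when the variances are known.*

*(i) Sample efficiency.* Routed models need $\Omega(\epsilon^{-2})$ responses. Competition needs $O(\epsilon^{-1})$ random samples, or $O(\log(1/\epsilon)\log\log(1/\epsilon))$ selected responses.

*(ii) The source of the gain.* A router made of untied copies of the scoring networks can represent every distribution in (1), yet it falls under (a). The gain therefore comes from sharing parameters between routing and prediction. Case (c) shows that it also requires vector outputs.

## 4 Related Work

### 4.1 Sparse Mixture of Experts

Pham et al. [3] obtain the rate $\sqrt{\log(n)/n}$ for Top-$K$ competition among scalar experts scored by absolute value, which falls under Theorem 3.6(b). Expert recovery under Top-$K$ routers is studied in [4] and, with explicit dependence on expert separation, in [5]. The fastest expert rate in these works is also $\sqrt{\log(n)/n}$. Oracle inequalities for sparse routing appear in [6, 7]. We follow the two-step strategy of this literature, which combines a density rate with an inverse inequality. Counting routing patterns, as we do for Proposition 3.3, is also used in [5].

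### 4.2 Competitive Learning and Boundary Estimation

It is classical that the location of a jump can be estimated at rate $1/n$ [8, 9, 10]. What we must prove is that, under competition, every direction in which an expert can change moves a jump. Identifiability of smooth networks from their values is studied in [11, 12], and its first-order version for tanh networks in [13]. Carlini et al. [14] extract ReLU networks from their decision boundaries. These arguments use the structure of the hidden layers, whereas Theorem B.1 allows an arbitrary analytic feature map.

Updating two competitors inside a window goes back to Kohonen's learning vector quantization [15]. Shrinking the window geometrically is the idea of margin-based active learning [16].

## 5 Conclusion

With a rigid activation, sparse competition improves the optimal rate of expert estimation to $1/n$. It also reduces exponentially the number of responses that must be read.

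The results have limits. They concern one correctly specified layer. The constants, including the tuning constants of the window rule, depend on the architecture and the ground truth and may be large. The window rule needs a warm start and evaluates all experts on every input. We do not know whether the logarithm in (3) is necessary. Finally, the guarantees apply to competition itself, and we make no claim about the distilled router that [2] uses at inference.

---

# Supplement

## A Notation and Cited Tools

Constants $c,C>0$ may change from line to line. "Definable" means globally subanalytic. Sets described by first-order formulas in analytic functions restricted to compact boxes are definable.

**(T1)** A nonzero analytic function on a connected analytic manifold has a null, nowhere dense zero set. Under a submersion, preimages of null sets are null, and a null set meets almost every fiber in a null set.

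**(T2)** [17, 18] The image of a box under an analytic map has dimension equal to the maximal rank of the map. A definable set of dimension $r$ is an $r$-dimensional $C^1$ submanifold near each of its points outside a definable subset of smaller dimension. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$. Definable families have finite VC dimension. The members of a definable family of subsets of $\mathcal X$ of dimension less than $d$ are covered by $O(\tau^{1-d})$ balls of radius $\tau$, uniformly.

**(T3)** [19, Theorem A.2; see also 20] Consider a definable family of analytic functions on $\operatorname{int}\mathcal X$, indexed by a set of dimension less than $R$. For almost every $R$-tuple of points, each member that vanishes on the tuple vanishes identically.

**(T4)** [21] Distinct Gaussian densities are linearly independent.

**(T5)** [22, Theorem 1] Let $H(u)$ be the Hellinger bracketing entropy of a class of densities. There are universal $c_1,\dots,c_4>0$ such that the following holds whenever
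$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(u/c_3)\,du\le c_4\sqrt n\epsilon^2.$$
With probability at least $1-4e^{-c_2n\epsilon^2}$, every member at Hellinger distance at least $\epsilon$ from the truth has likelihood ratio less than $e^{-c_1n\epsilon^2}$.

## B Additional Theoretical Results

In this appendix $\kappa$ is rigid. For a pair $(W,W')$, put $F=s(\cdot,W)-s(\cdot,W')$ and $\mathcal M=\{x:F(x)=0\}$. Call $x_0\in\mathcal M$ a *rigid point* if $\nabla F(x_0)\ne0$ and, for all directions $\delta,\delta'$,

$$\partial_Ws(\cdot,W)\delta=\partial_Ws(\cdot,W')\delta'\ \text{ on }\mathcal M\text{ near }x_0\quad\Longrightarrow\quad\partial_Wg(\cdot,W)\delta\equiv0\equiv\partial_Wg(\cdot,W')\delta'.$$

**Theorem B.1 (Ties determine experts to first order).** *For almost every pair, all points of $\mathcal M$ outside a set of $(d-1)$-dimensional measure zero are rigid.*

**Lemma B.2 (Near ties).** *For almost every pair, $\mathbb P(|F(X)|\le t)\lesssim t$, uniformly over a neighborhood of the pair. For almost every triple of experts, $\mathbb P(|s_1-s_2|\le t,\ |s_1-s_3|\le t)\lesssim t^{3/2}$.*

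**Lemma B.3 (Slices).** *Almost every $W^*\in\Omega$ is the center of a ball $\Sigma\subset\Omega$ in an affine subspace with the following properties.*

*(a) Every expert with parameter in $\Omega$ that is uniformly close enough to $g(\cdot,W^*)$ equals $g(\cdot,W)$ for some $W\in\Sigma$.*

*(b) On $\Sigma$ we have $\|g(\cdot,W)-g(\cdot,W')\|_\infty\asymp\|W-W'\|$.*

*(c) For $W\in\Omega$ near $W^*$, the distance from $W$ to $\{W'\in\Omega:g(\cdot,W')=g(\cdot,W^*)\}$ is of order $\|g(\cdot,W)-g(\cdot,W^*)\|_\infty$.*

**Lemma B.4 (No imitation on ties).** *For almost every $(W,W')\in\Omega^2$, every rigid point $x_0\in\operatorname{int}\mathcal X$ and every $W''\in\Omega$, the following holds. If $g(\cdot,W'')=g(\cdot,W)$ on $\mathcal M$ near $x_0$, then the two experts are identical.*

**Lemma B.5 (Errors change the winner).** *Let $\theta^*$ be generic and satisfy (A1). Let $\mathcal H$ be a finite set of experts with parameters in $\Omega$. Suppose the experts $g_j^n$ and $g_j'^n$ of $\theta_n,\theta_n'\in\Omega^{N^*}$ converge uniformly to $g_j^*$, and $t_n=\max_j\|g_j^n-g_j'^n\|_\infty>0$. Along a subsequence, there are $i\ne j$, $c>0$ and sets $\mathcal A_n$ of probability at least $ct_n$ on which:*

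*(a) experts $i,j$ have ranks $K,K+1$ under $\theta_n'$ and ranks $K+1,K$ under $\theta_n$;*

*(b) $(s_i'^n-s_j'^n)-(s_i^n-s_j^n)\ge ct_n$;*

*(c) $\|g(x)-g_i^*(x)\|\ge c$ for every $g\in\mathcal H$ other than $g_i^*$.*

From now on, "generic" means that every true expert, and every pair and triple of true experts, satisfies B.1–B.4. In particular, the true score functions are distinct.

## C Proof of Theoretical Results

### C.1 Proof of Theorem 3.4

We prove (2) here. The lower bound is proved in C.3 and the rates (3) in C.7.

If (2) fails for every $\mathcal U$, there are $G_n'\to G_*$ and $G_n\in\mathcal G_N$ with
$$h_n^2:=h^2(G_n,G_n')=o(\mathcal L(G_n,G_n')).$$
The loss is bounded, so $h_n\to0$. True ties have probability zero, so $h(G_n',G_*)\to0$, and hence $h(G_n,G_*)\to0$. Pass to a subsequence along which $G_n$ has fixed length $N'$, converges to a list $G_\infty$, and satisfies $p_{G_n}(\cdot|x)\to p_{G_*}(\cdot|x)$ in $L^1$ for almost every $x$.

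**Step 1: Each true expert has exactly one copy.** Discard the null set on which two experts of $G_\infty$ or $G_*$, or two of their scores, agree without being identical functions. For a remaining $x$, take a set $S$ selected by infinitely many $G_n$. It indexes $K$ highest scores of $G_\infty$, and the corresponding limiting mixture equals $p_{G_*}(\cdot|x)$.

That mixture has $K$ distinct means. By (T4), $S$ consists of exactly one copy of each true winner, with the same expert function and variance. By (A1), every true expert therefore has a copy in $G_\infty$. Relabel so that expert $j$ of $G_\infty$ is a copy of true expert $j$, for $j\le N^*$.

If $N'>N^*$, use (A2) to choose $x$ where true expert $j$ is among the best $K-1$. Then $S$ contains an expert with a strictly smaller score. It must therefore contain every expert of $G_\infty$ whose score function is $s_j^*$. The scores in $S$ are distinct, so there is only one such expert. Thus no surplus expert has the score function of a true expert.

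In either case, for almost every $x$ there is no tie between $S$ and its complement. Hence $G_n$ and $G_n'$ eventually both select the true set $S_*(x)$.

**Step 2: Experts.** Let $t_n=\max_{j\le N^*}\|g_j^n-g_j'^n\|_\infty$. We claim that $h_n^2\gtrsim t_n$ along a subsequence, and we may assume $t_n>0$. Apply Lemma B.5 to the first $N^*$ experts, with $\mathcal H$ the set of all experts of $G_\infty$.

On $\mathcal A_n$, the list $G_n'$ selects $i$ with a weight bounded below. The list $G_n$ does not select $i$, because $K$ of its first $N^*$ experts already beat $i$. By Step 1 and part (c), every mean selected by $G_n$ is eventually at distance at least $c/2$ from $g_i'^n(x)$.

Pairs of $K$-component mixtures with these properties lie in a compact family. On that family the Hellinger distance is continuous, and it is positive by (T4). So $h_n^2\gtrsim\mathbb P(X\in\mathcal A_n)\gtrsim t_n$.

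**Step 3: Variances.** Let $v_n=\max_{j\le N^*}|\nu_j^n-\nu_j'^n|$. Since $\mathcal L\lesssim t_n+v_n^2$, Step 2 gives $t_n=o(v_n^2)$ and $h_n=o(v_n)$. Along a subsequence, $(\nu_j^n-\nu_j'^n)/v_n\to\alpha_j$, with some $\alpha_j\ne0$. For almost every $x$ and all $y$,

$$\frac{p_{G_n}(y|x)-p_{G_n'}(y|x)}{v_n}\longrightarrow\sum_{j\in S_*(x)}\pi_j^*(x)\,\alpha_j\,\partial_\nu f(y|g_j^*(x),\nu_j^*).$$

The joint $L^1$ norm of the left side is at most $2h_n/v_n\to0$. By Fatou's lemma the right side vanishes. The operator $\partial_\nu$ multiplies the Fourier transform of $f$ by $-\|\omega\|^2/2$, so the sum also vanishes with $f$ in place of $\partial_\nu f$. By (T4) and (A1), every $\alpha_j$ is zero, a contradiction. ∎

### C.2 Proof of Theorem 3.5

Let $\mathcal Z$ be the set of lists in $\Omega^{N^*}$ that define the true experts in the true order. Consider $\theta$ in a small ball around $\theta^*$. Let $\theta^\circ$ be a nearest point of $\mathcal Z$, and suppose $t=\|\theta-\theta^\circ\|\le\epsilon$. By Lemma B.3(c), $t\asymp\max_j\|g_j-g_j^*\|_\infty$. Choose $L$ so that $\|s_j-s_j^*\|_\infty\le Lt/2$ for all $j$.

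Let $\zeta$ be the summand of the update, set to zero outside the window $\{s_{\rm in}-s_{\rm out}\le L\epsilon\}$. By Lemma B.2, the window has probability $O(\epsilon)$.

**Step 1: Drift.** Put $\Delta=(s_{\rm out}^*-s_{\rm in}^*)-(s_{\rm out}-s_{\rm in})=O(\epsilon)$. Taylor's formula gives

$$\langle\nabla_\theta(s_{\rm out}-s_{\rm in}),\theta^\circ-\theta\rangle=\Delta+O(\epsilon^2).$$

Let $\mathcal B$ be the set where some three true scores lie within $4L\epsilon$ of each other. It has probability $O(\epsilon^{3/2})$, so it contributes $O(\epsilon^{5/2})$ to $\langle\mathbb E\zeta,\theta^\circ-\theta\rangle$.

In the window and outside $\mathcal B$, every other expert compares with "in" and "out" in the same way under $\theta$ and $\theta^*$. There are two cases.

- The selected sets agree. Then $\mu_{\theta^*}-\mu_\theta=O(\epsilon)$.
- The truth selects "out" in place of "in". Then $\Delta\ge0$. The two scores are $O(\epsilon)$ apart, so $\mu_{\theta^*}-\mu_\theta=\pi_{\rm in}(g_{\rm out}-g_{\rm in})+O(\epsilon)$.

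Writing $\mathcal S$ for the set where the second case occurs, we obtain

$$\langle\mathbb E\zeta,\theta^\circ-\theta\rangle\ge\mathbb E\big[1_{\mathcal S}\,\pi_{\rm in}\|g_{\rm out}-g_{\rm in}\|^2\Delta\big]-C\epsilon^{5/2}.$$

Use Lemma B.5 with $\theta_n'=\theta^*$ and $\mathcal H$ the true experts. Its conclusion holds with a single constant for all $\theta$ near $\theta^*$, since otherwise a sequence of counterexamples would contradict it. The set it provides lies in the window and, apart from $\mathcal B$, in $\mathcal S$. That part has probability at least $ct-C\epsilon^{3/2}$, and the integrand there is $\gtrsim t$. Hence, for some $c_0>0$,

$$\langle\mathbb E\zeta,\theta^\circ-\theta\rangle\ge c_0t^2-C\epsilon^{5/2}.\tag{4}$$

**Step 2: Contraction.** The noise assumption and the probability of the window give $\mathbb E\|\zeta\|^q\le\epsilon C^qq!$ for all integers $q\ge1$. Let $V$ be the average of $m$ independent copies of $\zeta$. By Bernstein's inequality, outside an event of probability $Ce^{-cm\epsilon}$, we have $\|V-\mathbb E\zeta\|\le c_0\epsilon/8$ and at most $Cm\epsilon$ inputs fall in the window. Then $\|V\|\le C\epsilon$, and (4) gives

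$$\|\theta+\eta V-\theta^\circ\|^2\le(1-2\eta c_0)t^2+\eta\epsilon^2\big(C\sqrt\epsilon+c_0/4+C\eta\big)\le(1-\eta c_0)\epsilon^2$$

when $\eta$ and $\epsilon$ are small. Fix such an $\eta$ and set $\gamma=\sqrt{1-\eta c_0}$.

**Step 3: Iteration.** As long as these events hold, the $k$-th iterate is within $\epsilon_k$ of $\mathcal Z$. The total displacement is at most $C\eta\epsilon_0/(1-\gamma)$, so the iterates stay in the ball if $\epsilon_0$ is small. For large $M$, the failure probability is at most
$$C\sum_{l\ge1}e^{-cM(1+\log l)}\le C'e^{-cM}.$$
Finally,

$$\sum_km_k\lesssim\frac M{\epsilon_J}\sum_{l\ge1}\gamma^l(1+\log l)\lesssim\frac M{\epsilon_J},\qquad\sum_km_k\epsilon_k\lesssim MJ\log(J+1).\qquad∎$$

### C.3 Proof of Theorem 3.6 and of the Lower Bound in Theorem 3.4

In cases (a) and (c), form $G_t$ from $G_*$ by adding $t$ to every output bias. In case (b), multiply every $(A_j,b_j)$ by $1+t$. The selected sets do not change. The means move by $O(t)$. The weights are either unchanged, or bounded below and changed by $O(t)$. The log-sum inequality gives

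$$\sup_x\mathrm{KL}\big(p_{G_*}(\cdot|x),p_{G_t}(\cdot|x)\big)\lesssim t^2.$$

By the chain rule, any adaptive experiment with $n$ responses has divergence $O(nt^2)$. For $t=c'/\sqrt n$ with $c'$ small, the two laws are within total variation $1/2$.

Each expert moves by at least a constant times $t$. An estimate with at most $N^*$ experts that is close to both lists must match them in the same order, because the true experts are distinct. It therefore cannot have loss below a small multiple of $t$ for both. Le Cam's two-point argument proves Theorem 3.6.

For Theorem 3.4, use the same shift of the biases. By Lemma B.2 the selection changes with probability $O(t)$, so $h^2(G_t,G_*)\lesssim t$. The two-point argument now applies with $t=c'/n$. ∎

### C.4 Proof of Theorem B.1

The idea is to make two output coordinates very steep. At their scale, the rest of the architecture reduces to polynomials, and (R2) applies. We use a rescaling fact familiar from multivariate interpolation [23].

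**Lemma C.1.** *Let $f_n$ be nonzero elements of a fixed finite-dimensional space of analytic maps on $\mathbb R^d$, and let $\tau_n\downarrow0$. After multiplication by scalars, a subsequence of $\xi\mapsto f_n(x_0+\tau_n\xi)$ converges locally uniformly to a nonzero polynomial map.*

*Proof.* Choose $R$ such that the Taylor polynomial of degree $R$ at $x_0$ determines each element of the space. Normalize this polynomial of $f_n$ to have coefficient norm one. After the substitution, it has coefficient norm $\lambda_n\ge\tau_n^R$, and the remainder is $O(\tau_n^{R+1})$ on compact sets. Divide by $\lambda_n$ and take a convergent subsequence. ∎

For almost every $(w,w')$, both feature maps have Jacobian rank at least two somewhere. Fix such a pair. Let $E$ be the finite-dimensional space spanned by $1$, the coordinates of $\varphi(\cdot,w)$ and $\varphi(\cdot,w')$, and their first derivatives in the hidden parameters.

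Let $y_1,\dots,y_D$ be the outputs of the first expert and $y_{D+1},\dots,y_{2D}$ those of the second. Each $y_k$ has its own row $a_k$ and bias $b_k$. Let $\beta$ collect these parameters. Dropping the factor $1/D$,

$$F(x,\beta)=\sum_{k\le D}\kappa(y_k(x))-\sum_{k>D}\kappa(y_k(x)).$$

Call $(x_0,\beta)$ *good* if $F=0$ and $\nabla_xF\ne0$ there, and if the relation

$$\sum_{k=1}^{2D}\kappa'(y_k)e_k=0\ \text{ on }\mathcal M\text{ near }x_0,\qquad e_k\in E,\tag{5}$$

forces every $e_k$ to be zero. All parameter derivatives of the $y_k$ lie in $E$, so good points are rigid.

**Step 1: Independence on the whole space.** We claim that the map $(e_k)_{k\ge3}\mapsto\sum_{k\ge3}\kappa'(y_k)e_k$ is injective on $E^{2D-2}$ for a dense set of $(a_k,b_k)_{k\ge3}$. Injectivity is the nonvanishing of a Gram determinant over the unit ball, which is analytic in these parameters. By (T1), one example suffices.

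We add one output at a time. Given a finite-dimensional space $E_0$ of analytic functions, we need an output $y$ such that $e_0+\kappa'(y)e\equiv0$ has no nonzero solution in $E_0\times E$. For the relevant feature map, choose $a$ and $x_0$ with $v=\nabla(a^\top\varphi)(x_0)\ne0$. Try $y=a^\top(\varphi-\varphi(x_0))/\tau$.

If this fails for a sequence $\tau\to0$, Lemma C.1 gives polynomials $p_0,p_1$, not both zero, with $p_0(\xi)+p_1(\xi)\kappa'(v^\top\xi)\equiv0$. Restricting to a generic line shows that $\kappa'$ is rational. This contradicts (R2) and proves the claim.

**Step 2: One good point.** Choose $x_0$ where $\partial_x\varphi(\cdot,w)$ has rank at least two. Choose the parameters with $k\ge3$ so that

$$\ell:=\sum_{k>D}\kappa(y_k(x_0))-\sum_{3\le k\le D}\kappa(y_k(x_0))\in I.$$

For instance, let $(y_{D+1},y_{D+2})(x_0)$ lie on a curve from (R2), and let the other values be zero. After a small perturbation, Step 1 applies as well. Fix these parameters. Let $E_0=\sum_{k\ge3}\kappa'(y_k)E$, and take the point $(u_0,v_0)$ that (R2) provides for $\ell$.

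After a linear change of input coordinates, there are rows $\bar a_1,\bar a_2$ such that the gradients of $\bar a_1^\top\varphi$ and $\bar a_2^\top\varphi$ at $x_0$ are the first two coordinate vectors. Set

$$y_1=u_0+\bar a_1^\top(\varphi-\varphi(x_0))/\tau,\qquad y_2=v_0+\bar a_2^\top(\varphi-\varphi(x_0))/\tau .$$

Then $F(x_0)=0$. As $\tau\to0$,

$$F(x_0+\tau\xi)\longrightarrow\kappa(u_0+\xi_1)+\kappa(v_0+\xi_2)-\ell$$

in $C^1$ on compact sets. Since $\kappa'(v_0)\ne0$, we have $\nabla F(x_0)\ne0$ for small $\tau$. Moreover, in a fixed box around $\xi=0$, the zero sets are connected analytic graphs that converge to the zero set of the limit.

Suppose that (5) has a nonzero solution for a sequence $\tau\to0$. By analyticity, the relation holds on the whole graph. Put $e_0=\sum_{k\ge3}\kappa'(y_k)e_k$. By Step 1, $(e_0,e_1,e_2)$ is a nonzero element of $E_0\times E\times E$, a space that does not depend on $\tau$. Lemma C.1 gives a nonzero triple of polynomials with

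$$p_0(\xi)+p_1(\xi)\kappa'(u_0+\xi_1)+p_2(\xi)\kappa'(v_0+\xi_2)=0$$

on the limiting graph. Applying (R2) for each fixed small $(\xi_3,\dots,\xi_d)$ shows that the triple is zero. This contradiction produces a good point.

**Step 3: Almost every point is good.** Let $\mathcal V\subset\mathbb R^{2D}$ be the set where $\sum_{k\le D}\kappa(y_k)=\sum_{k>D}\kappa(y_k)$ and some $\kappa'(y_k)\ne0$. It is an analytic manifold, and (R1) implies that it is connected:

- If $\kappa'$ has no zero, then $\mathcal V$ is convex in the coordinates $\kappa(y_k)$.
- If $\kappa'$ has a simple zero $t_0$, write $\kappa-\kappa(t_0)=\pm z^2$, where $z$ is an analytic diffeomorphism onto an interval containing $0$. In the coordinates $z(y_k)$, the set $\mathcal V$ consists of pairs of nonzero vectors of equal length. Radial shrinking moves each pair to a small product of spheres, which is connected because $D\ge2$.

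Let $\mathcal I=\{(x,\beta):y(x)\in\mathcal V\}$. Replacing each coordinate $b_k$ by $y_k(x)$ identifies $\mathcal I$ with the product of $\mathcal V$ and a Euclidean space. So $\mathcal I$ is a connected analytic manifold.

Where $\nabla_xF\ne0$, the vector fields $(\partial_iF)\partial_j-(\partial_jF)\partial_i$ in $x$ span the tangent space of $\mathcal M$. An analytic function vanishes on $\mathcal M$ near such a point exactly when it and all its iterated derivatives along these fields vanish at the point. Apply these derivatives to the left side of (5), with $(e_k)$ running through a basis of $E^{2D}$. We obtain a matrix with finitely many columns and entries analytic in $(x,\beta)$. A point with $\nabla_xF\ne0$ is good exactly when this matrix has full column rank.

By Step 2, the product of $\|\nabla_xF\|^2$ and some maximal minor is not identically zero on $\mathcal I$. By (T1), almost every point of $\mathcal I$ is good.

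The projection $(x,\beta)\mapsto\beta$ on $\mathcal I$ is a submersion exactly where $\nabla_xF\ne0$. By Sard's theorem and (T1), for almost every $\beta$, the gradient is nonzero on the whole fiber and almost every point of the fiber is good.

The only other points of $\mathcal M$ satisfy $y(x)=(t_0,\dots,t_0)$. For almost every choice of biases, this is a regular value of $y$, again by Sard's theorem. These points then have codimension $2D$. ∎

### C.5 Proofs of Lemmas B.2–B.5

**Lemma B.2.** By the last two paragraphs of C.4, for almost every pair, each point of $\mathcal M$ falls in one of two cases: $\nabla F\ne0$, or $y$ is a submersion with value $(t_0,\dots,t_0)$.

In the first case, use $F$ as a local coordinate. In the second, use the $z_k=z(y_k)$ as coordinates. Then $\pm F$ is $z_1^2+z_2^2$ plus a function of the other coordinates. For every $a$, the set $\{|z_1^2+z_2^2-a|\le t\}$ has area at most $2\pi t$. Both coordinate systems persist under small changes of the parameters. Compactness of $\mathcal X$ gives the first claim.

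Next fix $x$, $a$ and all parameters except the biases. The biases in a bounded box with $|s(x,W)-a|\le t$ have measure $O(t)$, uniformly. This follows from the same computation, or by using the coordinate $\kappa(y_1)$ if $\kappa'$ has no zero. Let $P(t)$ be the probability in the second claim. Its integral over $\Omega^3$ is therefore $O(t^2)$. Hence $\sum_k2^{3k/2}P(2^{-k})$ is integrable, and so finite almost everywhere. ∎

**Lemma B.3.** Apply (T3) to the families $g^{(k)}(\cdot,W)-g^{(k)}(\cdot,W')$ and $\partial_Wg^{(k)}(\cdot,W)\delta$. We obtain $2p+1$ points that detect every nonzero member. Let $T_k(W)$ list the values of $g^{(k)}(\cdot,W)$ at these points, and put $T=(T_1,\dots,T_D)$. On $\Omega$, the value $T_k(W)$ determines $g^{(k)}(\cdot,W)$, and

$$\ker dT(W)=\{\delta:\partial_Wg(\cdot,W)\delta\equiv0\}.$$

Let $r$ be the maximal rank of $dT$, which is attained almost everywhere. By (T2), $T(\Omega)$ is an $r$-manifold outside a set of smaller dimension. By the constant rank theorem and (T1), the preimage of that set is null.

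Take an interior point $W^*$ of rank $r$ outside this preimage. Let $\Sigma$ be a small $r$-dimensional ball through $W^*$, transverse to $\ker dT(W^*)$. Then $T$ maps $\Sigma$ bi-Lipschitzly onto a neighborhood of $T(W^*)$ in $T(\Omega)$. Together with

$$\|T(W)-T(W')\|\lesssim\|g(\cdot,W)-g(\cdot,W')\|_\infty\lesssim\|W-W'\|,$$

this proves (a) and (b). Part (c) holds because $T$ is a projection in suitable coordinates near $W^*$. ∎

**Lemma B.4.** Fix $W$. Changing the bias of a coordinate other than $k$ changes $T$ but not $T_k$. Thus $\dim T_k(\Omega)\le r-1$. The functions $g^{(k)}(\cdot,W'')-g^{(k)}(\cdot,W)$ can be indexed by $T_k(\Omega)$. Let $\mathcal T$ be the set of $r$-tuples in $\operatorname{int}\mathcal X$ on which some nonzero function of this form vanishes. By (T3), $\mathcal T$ is null.

Consider all $(x_1,\dots,x_r,W')$ in $(\operatorname{int}\mathcal X)^r\times\operatorname{int}\Omega$ such that $F(x_l)=0$ and $\nabla F(x_l)\ne0$ for every $l$, and the $r$ vectors $\nabla_Ws(x_l,W')$ are independent. The $r$ defining equations have full rank both in the points and in $W'$. This set is therefore a manifold, and its projections to $W'$ and to $(x_1,\dots,x_r)$ are both submersions. By (T1), for almost every $W'$, the set $\mathcal T$ is null in the fiber over $W'$.

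Take such a $W'$ at which $dT$ has rank $r$. Let $P$ be any small neighborhood in $\mathcal M$ of a rigid point. By rigidity, the functions $\partial_Ws(\cdot,W')\delta'$ restricted to $P$ form a space of dimension $r$. So $P^r$ contains a nonempty open subset of the fiber, and $P^r\not\subset\mathcal T$. If an expert agreed with $g(\cdot,W)$ on $P$ without being identical to it, we would have $P^r\subset\mathcal T$. The exceptional set of pairs is definable, so Fubini's theorem completes the proof. ∎

**Lemma B.5.** By Lemma B.3, we may take all parameters in the slices through the $W_l^*$. Along a subsequence, $(W_l'^n-W_l^n)/t_n\to\delta_l$ for every $l$, and $\partial_Wg(\cdot,W_i^*)\delta_i\not\equiv0$ for some $i$.

We first find a tie that affects the selection. Let $\psi$ be $s_i^*$ minus the $K$-th largest of the other true scores. By (A1), $\psi$ is positive on a small ball in $\operatorname{int}\mathcal X$ and negative on a translate of that ball. Its zero set meets every segment joining corresponding points, so it has positive $(d-1)$-dimensional measure.

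The triple ties among rigid points have $(d-1)$-dimensional measure zero. Otherwise their $t$-neighborhood would have volume $\gtrsim t$, contrary to Lemma B.2. By Theorem B.1, some zero $x_0$ of $\psi$ is therefore a rigid point for a pair $(i,j)$, with no third expert tied. Near $x_0$, exactly $K-1$ experts lie strictly above $i$ and $j$, and the others lie strictly below.

Put $F=s_i^*-s_j^*$ and
$$\dot F=\partial_Ws(\cdot,W_i^*)\delta_i-\partial_Ws(\cdot,W_j^*)\delta_j.$$
By rigidity, $\dot F$ is not identically zero on a small connected patch of $\mathcal M$ around $x_0$. By Lemma B.4, neither is $g-g_l^*$, for $l\in\{i,j\}$ and $g\in\mathcal H\setminus\{g_l^*\}$. By (T1), all these functions are nonzero at some point $x_1$ of the patch. Exchanging $i$ and $j$ if necessary, we find a ball $U$ around $x_1$ on which $\dot F>2c$ and (c) holds.

Let $F_n$ and $F_n'$ be the score differences under $\theta_n$ and $\theta_n'$. Then $F_n'-F_n=t_n(\dot F+o(1))$ uniformly. For large $n$, both (a) and (b) hold on

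$$\mathcal A_n=\{x\in U:0<F_n'(x)<ct_n\}.$$

Finally, $F_n'\to F$ in $C^1$, $F(x_1)=0$ and $\nabla F(x_1)\ne0$. So $\mathcal A_n$ has volume $\gtrsim t_n$. ∎

### C.6 Proof of Proposition 3.2

Let $\sigma$ be the sigmoid and $\Phi$ the standard normal distribution function. Softplus and sigmoid have positive derivatives. For SiLU, $\kappa(t)=t\sigma(t)$ and $\kappa'=\sigma(1-\sigma)(1+e^t+t)$. For GELU, $\kappa(t)=t\Phi(t)$ and $\kappa'=\Phi'\cdot(\Phi/\Phi'+t)$. In both cases the last factor has positive derivative. This proves (R1).

Fix $\ell\in(0,1)$, and choose $v_\infty$ with $\kappa(v_\infty)=\ell$ and $\kappa'(v_\infty)>0$. In all four cases, $\kappa(u)$ is nonzero and $O(e^{u/2})$ as $u\to-\infty$. The curve therefore contains an analytic arc $v=v(u)$, defined for all sufficiently negative $u$, with
$$0<|v(u)-v_\infty|\lesssim e^{u/2}.$$
A relation as in (R2) near one point of this arc holds on the whole arc.

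Suppose that a finite sum $\sum_au^af_a(v)$ vanishes on the arc, with each $f_a$ analytic at $v_\infty$. Then every $f_a$ is zero. Otherwise, dividing by the least power of $v-v_\infty$ that occurs would show that a nonzero polynomial in $u$ is exponentially small. So in such identities $u$ may be treated as an indeterminate.

Substituting $\kappa(u)=\ell-\kappa(v)$ gives the following formulas on the arc.

- **Softplus.** With $z=1+e^v$, we have $\kappa'(u)=1-e^{-\ell}z$ and $\kappa'(v)=1-1/z$.
- **Sigmoid.** With $z=\kappa(v)$, we have $\kappa'(u)=-z^2+(2\ell-1)z+\ell(1-\ell)$ and $\kappa'(v)=-z^2+z$.
- **SiLU.** With $z=\kappa(v)$, we have $u\kappa'(u)=-z^2+(2\ell-1-u)z+\ell(1+u-\ell)$ and $v\kappa'(v)=-z^2+(1+v)z$.

In each case $z$ is transcendental over $\mathbb R(v)$, because $e^v$ is. Comparing powers of $z$ shows that $1,\kappa'(u),\kappa'(v)$ are linearly independent over $\mathbb R(u,v)$. This is (R2).

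For **GELU**, we have $u\kappa'(u)=(\ell-\kappa(v))(1+u\,m(u))$, where $m=\Phi'/\Phi\sim|u|$. After multiplication by $u$, a relation takes the form

$$\sum_au^af_a(v)+m(u)\,u\,p_1(u,v)(\ell-\kappa(v))=0.$$

If $p_1\ne0$, the same division gives polynomials $q_0,q_1$, not both zero, such that $q_0+q_1m$ is exponentially small. Then $q_0\ne0$, and $1/m$ differs from a rational function by an exponentially small term. This is impossible, because the Mills ratio $1/m$ has the divergent asymptotic expansion $\sum_k(-1)^k(2k-1)!!\,|u|^{-2k-1}$.

So $p_1=0$, and $p_0+p_2\kappa'(v)$ vanishes identically in $u$ and $v$. Since $\kappa'$ is not rational, $p_0=p_2=0$. ∎

### C.7 Proof of Proposition 3.3 and of the Rates (3)

**Global entropy.** The selected set is determined by sets of the form $\{x:s(x,W)\ge s(x,W')\}$, which form a definable family. Partition $\mathcal X$ into a grid of cells of side $\asymp u^2$. For each set, record which cells it contains and which cells it meets.

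Both relations are definable. By (T2) and Sauer's lemma, the number of records is polynomial in $1/u$. A cell that is met but not contained meets the boundary of the set. By (T2), such cells have total volume $O(u^2)$.

Fix the length of the list, one record for each pair of experts, and a box of side $u$ for the parameters. Outside a set of probability $O(u^2)$, the selection is now determined, and $\sqrt{p_G}$ varies by at most $Cue^{-c\|y\|^2}$. On the exceptional set, $0\le\sqrt{p_G}\le Ce^{-c\|y\|^2}$. These bounds form a bracket of Hellinger size $O(u)$. Hence $H(u)\lesssim\log(C/u)$.

The likelihood ratio of $\widehat G_n$ is at least $e^{-1}$. By (T5),
$$\mathbb P_{G'}\big(h(\widehat G_n,G')\ge\epsilon\big)\le4e^{-c_2n\epsilon^2}\qquad\text{for }\epsilon^2\ge C\log(n)/n.$$
Integration proves Proposition 3.3. With (2), it also proves the second line of (3).

**Local entropy for $N=N^*$.** Let $G'\in\mathcal U$ and $h(G,G')\le\delta$, where $\mathcal U$ and $\delta$ are small. By (2) and Lemma B.3, we may reorder $G$ and represent both lists in the slices so that

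$$\|W_j-W_j'\|\lesssim\delta^2,\qquad|\nu_j-\nu_j'|\lesssim\delta .$$

Reordering affects only ties, which have probability zero by Lemma B.2.

For $u\le\delta$, cover this region by $(C\delta/u)^C$ boxes of side $u^2$ in the expert parameters and side $u$ in the variances. By Lemma B.2, the selection is constant over each box outside a set of probability $O(u^2)$. The construction above shows that the Hellinger ball of radius $\delta$ has bracketing entropy $O(\log(C\delta/u))$. For $\delta$ bounded away from zero, the same bound follows from the global one.

Apply (T5) to the ball of radius $2\epsilon$. Its entropy integral is $O(\epsilon)$, so

$$\mathbb P_{G'}\big(\epsilon\le h(\widehat G_n,G')\le2\epsilon\big)\le4e^{-c_2n\epsilon^2}\qquad\text{for }\epsilon\ge C/\sqrt n,$$

uniformly in $G'\in\mathcal U$. Summing over dyadic $\epsilon$ gives $\mathbb E_{G'}h^2(\widehat G_n,G')\lesssim1/n$. With (2), this proves the first line of (3). ∎
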